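# Sharp statistical rates for data-driven accelerated Schrödinger–Föllmer samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger–Föllmer diffusion gives a sampler that needs no training, because its drift can be evaluated directly on $M$ observations of the target. Solved exactly, this diffusion returns one of the observations, so any generalization comes from the time discretization. We quantify this effect for the stochastic Runge–Kutta sampler of Lin, Wang and Zhang with step size $h$. When the ratio of the target to the Gaussian density has Hölder smoothness $s>2$, the worst-case expected total variation error has exact order
$$\min\{1,\ h^{\sigma/2}+(Mh^{d/2})^{-1/2}\}.$$
Here $\sigma=\min\{s,4\}$ if the ratio is bounded below and $\sigma=\min\{s,3\}$ if it may vanish. The Euler sampler obeys the same law with $\sigma=2$. The unmodified accelerated sampler is therefore minimax optimal, with no logarithmic loss, exactly up to smoothness four in the first case and three in the second.

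## 1 Introduction

A target distribution $\mu$ on $\mathbb R^d$ may be specified by an unnormalized density or by independent observations $\eta_1,\dots,\eta_M$. The Schrödinger–Föllmer diffusion [7]
$$\mathrm dX_t=f(t,X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=0,\qquad X_1\sim\mu, \tag{1.1}$$
applies in both settings, since its drift is a ratio of two integrals against $\mu$.

For a known density, the Euler discretization of (1.1) was analyzed in Wasserstein distance in [10, 21], and total variation bounds appear in [11, 22]. Lin, Wang and Zhang [14] replaced it by a two-stage stochastic Runge–Kutta (SRK) scheme, which has the coefficients of Rößler's method SRA1 [18]. They proved a Wasserstein bound of order $(dh)^{3/2}|\ln h|$. They also proposed, without an error analysis, to run the scheme on data. With $h=1/N$, $t_n=nh$ and $\hat Y_0=0$, their sampler is
$$\begin{aligned}\hat H_n&=\hat Y_n+\tfrac34h\hat f(t_n,\hat Y_n)+\tfrac{3}{2h}\Delta Z_n,\\ \hat Y_{n+1}&=\hat Y_n+\tfrac13h\hat f(t_n,\hat Y_n)+\tfrac23h\hat f(t_n+\tfrac34h,\hat H_n)+\Delta W_n.\end{aligned} \tag{1.2}$$
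Here $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, $\Delta Z_n=\int_{t_n}^{t_{n+1}}(W_r-W_{t_n})\,\mathrm dr$, and $\hat f$ is the drift of the empirical measure, given in (2.1). The Euler version goes back to [9].

The exact diffusion with drift $\hat f$ ends at an observation. One might therefore expect a more accurate integrator only to memorize more faithfully. This leads to the following question.

*Does acceleration make the data-driven sampler a better or a worse estimator of the unknown target?*

The closest results treat discretization as an error to be kept small. Pooladian and Niles-Weed [17] stop the empirical diffusion early. Sun [19] runs the Euler scheme to time one with a regularized drift. For score-based models, regularized kernel scores are nearly minimax up to smoothness two without a density lower bound [2, 23]. Higher smoothness is reached in [5, 16], using purpose-built score estimators and a lower bound. Lyu et al. [15] keep the empirical score, add a final inertia step, and obtain the rate of a second-order kernel. None of these works gets beyond smoothness two with the unmodified empirical drift.

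We show that acceleration improves the statistical rate. The quantity $\sqrt h$ acts as a bandwidth, and the integrator determines the order of the kernel. The effect is related to data sharpening [3], where observations are moved to reduce the bias of a density estimator. Our contributions are the following.

- We prove the total variation bound $C(h^{\sigma/2}+(Mh^{d/2})^{-1/2})$ for (1.2), without truncation, regularization or early stopping (Theorem 3.5).
- We prove a matching lower bound for every $M$ and every small $h$ (Theorem 4.1). Uniform consistency fails once the number of steps reaches the order $M^{2/d}$.
- Under the smoothness hypothesis of [14, Proposition 3.2], the best rate is $M^{-4/(8+d)}$ for the SRK sampler, which is minimax, and $M^{-2/(4+d)}$ for the Euler sampler (Proposition 4.5).

The main difficulty is that neither the empirical drift nor the drift of a target with zeros is uniformly Lipschitz near time one. We therefore work with likelihood ratios. This is possible because the coefficients in (1.2) make the scheme equal in law to an Itô process with piecewise constant drift.

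Section 2 sets up the diffusion and the schemes. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 concludes.

## 2 Schrödinger–Föllmer diffusion with empirical measures

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Let $\gamma_t$ denote $\mathcal N(0,tI_d)$ or its density, let $\gamma=\gamma_1$, and let $\xi\sim\gamma$. The heat semigroup is $Q_\tau\varphi(x)=\mathbb E\varphi(x+\sqrt\tau\xi)$. With the Hermite tensors $\mathrm{He}_j$,
$$\nabla^jQ_\tau\varphi(x)=\tau^{-j/2}\,\mathbb E[\mathrm{He}_j(\xi)\varphi(x+\sqrt\tau\xi)].$$
Throughout,
$$\tau=1-t,\qquad v=(Mh^{d/2})^{-1/2}.$$
Constants $c,C$ may depend on $d$, on the parameters $s,L,\rho$ below, and on the orders of derivatives and moments. They do not depend on $h$, $M$ or $\mu$.

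The sampler of [14] has a temperature $\beta$. The scaling $x\mapsto x/\sqrt\beta$ reduces it to $\beta=1$ and preserves total variation, so we take $\beta=1$.

### 2.2 The process and its drift

**Assumption 2.1.** Fix $s>2$, $L\ge6$ and $\rho\in[0,1)$, and put $\ell=\lceil s\rceil-1$. The target is $\mu=g\gamma$, where $g\in C^\ell$, $g\ge\rho$, and
$$|\nabla^jg|\le L\quad(1\le j\le\ell),\qquad|\nabla^\ell g(x)-\nabla^\ell g(y)|\le L|x-y|^{s-\ell}.$$

We denote this class by $\mathcal G(s,L,\rho)$. Its members satisfy $g(x)\le C(1+|x|)$. The hypothesis of [14, Proposition 3.2] corresponds to $s=4$ and $\rho>0$. With $\rho=0$ and a suitable $L$, the assumption covers any compactly supported Hölder density and any finite Gaussian mixture with covariances strictly below $I_d$.

Define
$$\sigma=\begin{cases}\min\{s,4\}&\text{for the SRK scheme and }\rho>0,\\ \min\{s,3\}&\text{for the SRK scheme and }\rho=0,\\ 2&\text{for the Euler scheme.}\end{cases}$$
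The classes decrease with $s$, up to a change of $L$. For all upper bounds we may therefore assume one of two cases:

**(A)** $2<s\le3$ and $\rho\ge0$; **(B)** $3<s\le4$ and $\rho>0$.

Let $\Psi(t,x,\eta)=\tau^{-d/2}\exp\big(|\eta|^2/2-|\eta-x|^2/(2\tau)\big)$, and set
$$G=\int\Psi\,\mathrm d\mu=Q_\tau g,\qquad\hat G=\frac1M\sum_{i=1}^M\Psi(\cdot,\cdot,\eta_i),\qquad f=\frac{\nabla G}{G},\qquad\hat f=\frac{\nabla\hat G}{\hat G}. \tag{2.1}$$
We also write $R_j=\nabla^jG/G$.

We use the following classical facts [7, 12]. Let $\eta\sim\mu$, and let $X_t$ be $t\eta$ plus an independent standard Brownian bridge. Its law $\mathbb P$ has density $G(t,X_t)$ with respect to Wiener measure on $\mathcal F_t$. It solves (1.1) for a Brownian motion $B$, and $X_t$ has density $q_t=G(t,\cdot)\gamma_t$. Given $X_t=x$, the law of $\eta$ is $\Psi\mu/G$. Consequently
$$R_j(t,X_t)=\tau^{-j/2}\,\mathbb E\big[\mathrm{He}_j\big((X_1-X_t)/\sqrt\tau\big)\mid\mathcal F_t\big]. \tag{2.2}$$
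The process $f(t,X_t)$ is a martingale with differential $Df\,\mathrm dB$, where $Df=R_2-R_1\otimes R_1$. Given the data, the same facts hold on $[0,1)$ for the empirical measure.

For $F=F(\xi)\ge0$, splitting at $|\xi|^2=8\ln(\|F\|_2/\|F\|_1)$ and using Cauchy–Schwarz gives
$$\mathbb E[(1+|\xi|)^jF]\le C\|F\|_1\big(1+\ln(\|F\|_2/\|F\|_1)\big)^{j/2}. \tag{2.3}$$
Jensen's inequality gives $\ln G\ge\int\ln\Psi\,\mathrm d\mu$. Together with (2.3) for $F=g(x+\sqrt\tau\xi)$, this yields
$$|\ln G|\le\frac{C(1+|x|)^2}{\tau},\qquad|R_j|\le\frac{C(1+|x|)^j}{\tau^j},\qquad\mathbb E[|\eta|^j\mid X_t=x]\le C(1+|x|)^j. \tag{2.4}$$

Near time one we need a finer estimate, which is proved in Appendix A.

**Lemma 2.2.** *Assume (A) or (B), and let $0<\delta\le1$. There are a random variable $\theta\in[0,1]$ and, for each $t$ with $\delta/4\le1-t\le2\delta$, a random variable $\Theta_t\ge1+|\eta|+|X_t-\eta|/\sqrt\delta$ such that, for all $j,m\ge1$,*
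$$\delta^{j/2}|R_j(t,X_t)|\le C\Theta_t^C\,\theta^{\min\{j,4\}/4},\qquad\Big|\ln\frac{G(t,X_t)}{g(\eta)}\Big|\le C\Theta_t,$$
$$\mathbb E\Theta_t^m\le C,\qquad\mathbb E[\theta\,\Theta_t^m]\le C\delta^{s/2}.$$

### 2.3 The schemes as Itô processes

Each coordinate of $3\Delta Z_n/(2h)$ has variance $3h/4$, and its covariance with the same coordinate of $\Delta W_n$ is also $3h/4$. Hence $(3\Delta Z_n/(2h),\Delta W_n)$ has the law of $(W_{3h/4},W_h)$.

Put $t_n^*=t_n+3h/4$. The scheme with drift $f$ can thus be realized as $\mathrm dY_t=b_t\,\mathrm dt+\mathrm dW_t$, where
$$b_t=\begin{cases}f(t_n,Y_{t_n}),&t_n\le t<t_n^*,\\(1-\kappa)f(t_n,Y_{t_n})+\kappa f(t_n^*,Y_{t_n^*}),&t_n^*\le t<t_{n+1}.\end{cases} \tag{2.5}$$
We take $(\kappa,p)=(8/3,2)$ for the SRK scheme and $(\kappa,p)=(0,1)$ for the Euler scheme. The integer $p$ will be the weak order.

We call the times $t_n,t_n^*$ with $n<N$ *nodes*. The last node is $T=1-h/4$. Let $\mathbb Q$ be the law of $Y$ and $\nu_h$ the law of $Y_1$. Replacing $f$ by $\hat f$ defines $\hat b$, $\hat{\mathbb Q}$ and $\hat\nu_h$. Thus $\hat\nu_h$ is the law of the output given the data.

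Since $b$ is adapted and piecewise constant, $\mathbb Q$ has density $\exp(\int b\cdot\mathrm dX-\frac12\int|b|^2)$ with respect to Wiener measure, with no integrability condition. Therefore, for $t\le T$,
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big|_{\mathcal F_t}=e^{U_t-\langle U\rangle_t/2},\qquad U_t=\int_0^t(b_r-f(r,X_r))\cdot\mathrm dB_r. \tag{2.6}$$
Let $J_k$ be the $k$-th step from the end, intersected with $[0,T]$. On $J_k$ we have $kh/4\le\tau\le kh$, and $|b_r-f(r,X_r)|$ is at most $C$ times the oscillation of the martingale $f(r,X_r)$. The Burkholder–Davis–Gundy (BDG) inequality gives
$$\Big\|\int_{J_k}\mathrm d\langle U\rangle\Big\|_m\le Ch\int_{J_k}\|Df(t,X_t)\|_{2m}^2\,\mathrm dt. \tag{2.7}$$
This also holds conditionally on information available before $J_k$.

## 3 Error bounds for accelerated Schrödinger–Föllmer samplers

Since $\mathrm{TV}\le1$, we may assume $N\ge8$.

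### 3.1 The sampler with exact drift

Let $K_{t,u}$ and $P_{t,u}$ be the transition kernels of the scheme and of the diffusion for one step of length $u$ from time $t$. We first record the classical weak expansion.

**Lemma 3.1.** *Let $t+u\le\bar t<1$, and let $\psi$ be smooth with derivatives of polynomial growth. Then*
$$|K_{t,u}\psi(x)-P_{t,u}\psi(x)|\le Cu^{p+1}(1+|x|)^C,$$
*where $C$ also depends on $\bar t$ and the growth bounds.*

*Proof.* Let $\mathcal A=\partial_t+f\cdot\nabla+\frac12\Delta$. Let $\mathcal A_0=f(t,x)\cdot\nabla+\frac12\Delta$ have its coefficient frozen. By (2.4), all remainders below have polynomial growth. Dynkin's formula gives
$$P_{t,u}\psi=\psi+u\mathcal A_0\psi+\tfrac{u^2}2\mathcal A_0^2\psi+\tfrac{u^2}2\big(\mathcal Af\cdot\nabla\psi+Df:\nabla^2\psi\big)+O(u^3).$$
The Euler step produces the first three terms, up to $O(u^3)$. The SRK step adds the displacement $\frac{2u}3(f(t+\frac34u,H)-f(t,x))$, where $H$ is the stage. Its second moment is $O(u^3)$. Since odd Gaussian moments vanish, its linear contribution is
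$$\tfrac{2u}3\cdot\tfrac{3u}4\big(\mathcal Af\cdot\nabla\psi+Df:\nabla^2\psi\big)+O(u^3).$$
This is the fourth term. ∎

The next lemma is the central estimate. Comparing densities from one side only is in the spirit of [13]. Here it replaces exponential moments, which zeros of $g$ make hard to control, by polynomial ones.

**Lemma 3.2.** *Assume (A) or (B), and let $t>1/2$ be a grid point. Then*
$$\mathrm{TV}(q_{t-h}K_{t-h,h},\,q_t)\le\begin{cases}Ch^{p+1}\tau^{s/2-p-1},&t<1,\\Ch^{s/2},&t=1.\end{cases}$$

*Proof.* **Step 1: reduction to a polynomial.** Keep $t$ fixed and let the step length $u\in(0,h]$ vary. Evaluate the drift (2.5) for the step $[t-u,t]$ along $X$, and set
$$\Phi_u=\ln\frac{G(t-u,X_{t-u})}{G(t,X_t)}+\int_{t-u}^tb\cdot\mathrm dX-\frac12\int_{t-u}^t|b|^2\,\mathrm dr.$$
Where $q_t(y)>0$, the ratio of the density of $q_{t-u}K_{t-u,u}$ to $q_t$ is $D(u,y)=\mathbb E[e^{\Phi_u}\mid X_t=y]$. Define
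$$\Gamma(u,y)=\mathbb E\big[\Phi_u+\tfrac12\Phi_u^2+\tfrac16\Phi_u^3\mid X_t=y\big].$$
The exponential lies above its cubic Taylor polynomial. Hence
$$\mathrm{TV}(q_{t-h}K_{t-h,h},q_t)=\mathbb E(1-D(h,X_t))_+\le\mathbb E|\Gamma(h,X_t)|. \tag{3.1}$$

**Step 2: derivatives of $\Gamma$.** Put $\delta=\tau$ if $t<1$, and $\delta=u$ if $t=1$. We claim that
$$\mathbb E|\partial_u^i\Gamma(u,X_t)|\le C\delta^{s/2-i},\qquad i\ge2. \tag{3.2}$$
Given $X_t=y$, the vector $z=(z_1,z_2)=(X_{t-u}-y,X_{t-u/4}-y)$ is Gaussian. Its mean and covariance are
$$\bar z=-\frac ut\Big(y,\frac y4\Big),\qquad\Sigma=\begin{pmatrix}u(1-\frac ut)&\frac u4(1-\frac ut)\\\frac u4(1-\frac ut)&\frac u4(1-\frac u{4t})\end{pmatrix}\otimes I_d.$$
Differentiating an expectation in $u$ amounts to applying $\partial_u+\bar z'\cdot\nabla_z+\frac12\Sigma':\nabla_z^2$ to the integrand. This is justified by (2.4).

Assign weight $j$ to the entries of $R_j$, weight $-1$ to $z$, weight $-2$ to $u$, and weight $0$ to $y$ and $\Phi_u$. Apart from its logarithm, $\Phi_u$ is a polynomial of weight zero. We have $\nabla R_j=R_{j+1}-R_j\otimes R_1$ and $\partial_tG=-\frac12\Delta G$. So a $z$-derivative raises the weight by one, and a $u$-derivative raises it by at most two.

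It follows that $\partial_u^i\Gamma$ is the conditional expectation of a polynomial with bounded coefficients whose monomials have weight at most $2i$. Its factors $R_j$ are evaluated along $X$ at the times $t-u$ and $t-u/4$.

Apply Lemma 2.2, and let $\Theta$ be the sum of the variables $\Theta_r$ at these two times and, if $t<1$, at $t$. Then
$$|\Phi_u|\le C\Theta^C,\qquad|y|\le\Theta,\qquad|z|\le C\sqrt\delta\,\Theta,\qquad u\le\delta.$$
Consider a monomial of weight $w$ whose factors $R_j$ have total weight $w'\ge w$. It is bounded by $C\delta^{-w/2}\theta^{\min\{w',4\}/4}\Theta^C$. If $w'\ge4$, this is at most $C\delta^{-i}\theta\Theta^C$. If $w'<4$, it is at most $C(1+\delta^{-2}\theta)\Theta^C$. Taking expectations and using $s\le4$ proves (3.2).

**Step 3: the case $t<1$.** Now $\Gamma$ is smooth up to $u=0$. At $(u,z)=(0,0)$, both $\Phi$ and $\nabla_z\Phi$ vanish. Thus $\Phi_u=O(u)$ in every conditional $L^m$, locally uniformly in $y$. By (2.4), $|\Phi_u|$ grows at most quadratically in $z$, so $e^{|\Phi_u|}$ has a bounded second moment for small $u$.

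Consequently $D-1-\Gamma=O(u^4)$, locally uniformly in $y$. Lemma 3.1 then gives $\int\psi\,\Gamma(u,\cdot)\,q_t=O(u^{p+1})$ for every $\psi\in C_c^\infty$. Therefore $\partial_u^i\Gamma(0,\cdot)=0$ for $0\le i\le p$. Taylor's formula, (3.1) and (3.2) give the first bound.

**Step 4: the case $t=1$.** Fix $y$ with $g(y)>0$, and put $A=\nabla^2\ln g(y)$. Since $g\in C^2$, Taylor expansion near $(1,y)$ gives
$$\Phi_u=\tfrac u2\operatorname{tr}A+\tfrac12A[z_1,z_1]+A[z_1,z_2-z_1]-A[(1-\kappa)z_1+\kappa z_2,z_2]+o(u+|z|^2).$$
The displayed terms have conditional mean $u\operatorname{tr}A\,(\frac12+\frac12-\frac34-\frac14)+O(u^2)=O(u^2)$. Outside a fixed neighborhood of $z=0$, (2.4) bounds $\Phi_u$ by a polynomial in $|z|$ and $1/u$, so that region contributes an exponentially small amount. Hence $\Gamma(u,y)=o(u)$.

By (3.2) and $s>2$, the function $\partial_u^2\Gamma(\cdot,y)$ is integrable at zero for $\mu$-almost every $y$. Thus
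$$\Gamma(h,y)=\int_0^h(h-u)\,\partial_u^2\Gamma(u,y)\,\mathrm du,$$
and (3.2) gives $\mathbb E|\Gamma(h,X_1)|\le Ch^{s/2}$. ∎

**Theorem 3.3** (Main result: error bound with exact drift)**.** *Under Assumption 2.1, $\mathrm{TV}(\nu_h,\mu)\le Ch^{\sigma/2}$.*

*Proof.* Let $|\varphi|\le1$, $K_n=K_{t_n,h}$ and $\psi_n=K_n\cdots K_{N-1}\varphi$, with $\psi_N=\varphi$. Then
$$\nu_h(\varphi)-\mu(\varphi)=\sum_{n=1}^N(q_{t_{n-1}}K_{n-1}-q_{t_n})(\psi_n). \tag{3.3}$$

**Early steps.** Let $t_n\le1/2$. As in [1], we use the smoothing provided by the later noise. Choose a grid point $t_m\in[5/8,3/4]$, and let $\chi$ decrease linearly from $1$ at $t_n$ to $0$ at $t_m$. Shifting the path by $\chi a$, for $a\in\mathbb R^d$, gives
$$\psi_n(x+a)=\mathbb E\Big[\psi_m(Y_{t_m})\exp\Big(\int_{t_n}^{t_m}\zeta\cdot\mathrm dW-\frac12\int_{t_n}^{t_m}|\zeta|^2\Big)\,\Big|\,Y_{t_n}=x\Big],$$
where $\zeta_t=b_t(Y+\chi a)-b_t(Y)-\chi'a$.

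At $a=0$, the derivatives of the exponential are polynomials in stochastic and ordinary integrals of derivatives of $\zeta$. By (2.4), Gronwall's inequality and BDG, their moments are at most $C(1+|x|)^C$, uniformly in $h$. These bounds hold at every $x$, so the derivatives of the path density are locally bounded in $L^1$. This justifies differentiation under the expectation. Thus Lemma 3.1 applies to $\psi_n$, and the early steps contribute $O(h^p)$ to (3.3).

**Late steps.** By Lemma 3.2, the remaining terms contribute at most
$$Ch^{s/2}\Big(1+\sum_{k=1}^Nk^{s/2-p-1}\Big).$$
This is $O(h)$ if $p=1$, and $O(h^{s/2})$ if $p=2$ and $s<4$.

**The endpoint $p=2$, $s=4$.** Here we must remove a logarithm. In this case $R_1,\dots,R_4$ are bounded, $|\nabla^5G|\le C\tau^{-1/2}$ and $|\nabla^6G|\le C\tau^{-1}$. In particular $|\Phi_h|\le C(h+\min\{|z|,|z|^2\})$, so $\mathbb E|D-1-\Gamma|\le Ch^4$. By (3.2) with $i=4$,
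$$D(h,\cdot)-1=\tfrac{h^3}6\,\partial_u^3\Gamma(0,\cdot)+O(h^4\tau^{-2})\quad\text{in }L^1(q_t),\qquad\tfrac12<t<1.$$
These remainders sum to $O(h^2)$.

The function $\partial_u^3\Gamma(0,y)$ is a polynomial in $y$ and the $R_j(t,y)$ of weight at most six. A factor $y$ arises only from $\bar z'\cdot\nabla_z$, so monomials containing it have weight at most five. The polynomial is therefore a linear form in $R_6$ with coefficients independent of $y$, plus $O((1+|y|)^C\tau^{-1/2})$. The latter terms also contribute $O(h^2)$. It remains to show that
$$h\sum_{1/2<t_n<1}\Big|\int\psi_n\,\partial^\alpha G(t_n,\cdot)\,\gamma_{t_n}\Big|\le C\qquad(|\alpha|=6). \tag{3.4}$$

The drift is bounded, so Pinsker's inequality gives $|\psi_n-Q_{1-t_n}\varphi|\le C\sqrt{1-t_n}$. We may therefore replace $\psi_n$ by $Q_{1-t_n}\varphi$ in (3.4). One integration by parts bounds each resulting integral by
$$\int(|\nabla Q_\tau\varphi|+2|x|)\,|\nabla^5G|\,\gamma_t .$$
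The processes $Q_{1-t}\varphi(W_t)$ and $\nabla^4G(t,W_t)$ are bounded martingales. Itô's isometry gives
$$\int_0^1\mathbb E\big[|\nabla Q_{1-t}\varphi(W_t)|^2+|\nabla^5G(t,W_t)|^2\big]\mathrm dt\le C.$$
The gradients are martingales too, so the integrand is nondecreasing and its left Riemann sums obey the same bound. Cauchy–Schwarz now proves (3.4). ∎

### 3.2 The sampler with empirical drift

Let $X\sim\mathbb P$ be independent of the data. Define
$$\Xi_t=\frac{\hat G}{G}(t,X_t),\qquad\Xi^*=\sup_{t\le T}|\Xi_t-1|,\qquad Z=\int_0^1|\hat b_t-b_t|^2\mathrm dt,$$
$$Z_0=h\sum_{r\text{ node}}\frac{|\nabla\hat G-\nabla G|^2}{G^2}(r,X_r),\qquad Z_1=h\sum_{r\text{ node}}|\Xi_r-1|^2|f(r,X_r)|^2.$$

**Lemma 3.4.** *Each of $\Xi^*$, $\sqrt{Z_0}$ and $\min\{1,\sqrt Z\}$ has $L^{5/4}$ norm at most $Cv$.*

*Proof.* Let $w(x)=(1+|x|)^{d+3}$. We first show that
$$\mathbb E\Big[\frac{|\nabla^j\hat G-\nabla^jG|^2}{G^2w}(t,X_t)\Big]\le\frac C{M\tau^{d/2+j}},\qquad j=0,1. \tag{3.5}$$
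At $t=0$ this is the variance bound for a sample mean. For $t>0$, bound the variance over the data by the second moment. The left side is then at most
$$\frac1{M\tau^{2j}}\int\mathbb E\big[\Psi(t,x,\eta)\gamma_t(x)\,|\eta-x|^{2j}\mid X_t=x\big]\frac{\mathrm dx}{w(x)}.$$
Here $\Psi\gamma_t$ is the density of $\mathcal N(t\eta,t\tau I_d)$ at $x$.

If $t\ge1/2$, then $|\eta-x|\le2|x-t\eta|+2\tau|x|$, so the expression in brackets is at most $C\tau^{j-d/2}(1+|x|)^2$. If $t<1/2$, then
$$\Psi\gamma_t\le Ct^{-d/2}(1+|x|/\sqrt t)^{-d-1}(1+|\eta|)^{d+1},$$
and we use the last bound in (2.4). In both cases (3.5) follows.

The variable $\sup_tw(X_t)$ has bounded moments of all orders, and $h\sum_{r\text{ node}}(1-r)^{-d/2-1}\le Ch^{-d/2}$. Hölder's inequality and (3.5) give $\|\sqrt{Z_0}\|_{5/4}+\|\Xi_T-1\|_{5/4}\le Cv$. Given the data, $\Xi$ is a likelihood ratio and hence a martingale. Doob's inequality therefore bounds $\Xi^*$.

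Doob's inequality on dyadic time intervals and Lemma 2.2 also give
$$\mathbb E\sup_{t<1}(1-t)^2|f(t,X_t)|^4\le C\sum_{i\ge0}2^{-is/2}\le C.$$
Combining this with (3.5) for $j=0$ and Hölder's inequality yields $\|\sqrt{Z_1}\|_{5/4}\le Cv$. Finally,
$$\hat f-f=\Xi^{-1}\big((\nabla\hat G-\nabla G)/G-(\Xi-1)f\big).$$
Hence $Z\le C(Z_0+Z_1)$ on $\{\Xi^*\le1/2\}$, and $\min\{1,\sqrt Z\}\le2\Xi^*+C\sqrt{Z_0}+C\sqrt{Z_1}$ everywhere. ∎

**Theorem 3.5** (Main result: error bound with empirical drift)**.** *Under Assumption 2.1, for all $M,N\ge1$,*
$$\mathbb E\,\mathrm{TV}(\hat\nu_h,\mu)\le C\big(h^{\sigma/2}+(Mh^{d/2})^{-1/2}\big).$$

*Proof.* Fix the data. Then $\mathrm d\hat{\mathbb Q}/\mathrm d\mathbb Q=e^{V_1-Z/2}$, where $V=\int(\hat b-b)\cdot\mathrm dW$. Stop $V$ when its bracket reaches one. The inequality $(1-e^x)_+\le\min\{1,|x|\}$ and BDG in $L^1$ give
$$\mathrm{TV}(\hat\nu_h,\nu_h)\le\mathbb E_{\mathbb Q}(1-e^{V_1-Z/2})_+\le C\,\mathbb E_{\mathbb Q}\min\{1,\sqrt Z\}. \tag{3.6}$$

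To pass from $\mathbb Q$ to $\mathbb P$, let $S$ be the first time at which $U$ in (2.6) reaches one. On $\mathcal F_{S\wedge T}$ the density (2.6) is at most $e$. Since $Z$ is $\mathcal F_T$-measurable,
$$\mathbb E_{\mathbb Q}\min\{1,\sqrt Z\}\le e\,\mathbb P(S\le T)+e\,\mathbb E_{\mathbb P}\min\{1,\sqrt Z\}.$$
Lemma 2.2 gives $\|Df(t,X_t)\|_6^2\le C\tau^{s/6-2}$. By (2.7),
$$\|\langle U\rangle_T\|_3\le Ch^{s/6}\sum_{k\ge1}k^{s/6-2}\le Ch^{s/6}.$$
Thus $\mathbb P(S\le T)\le C\,\mathbb E\langle U\rangle_T^3\le Ch^{s/2}$. Average over the data and apply Lemma 3.4 and Theorem 3.3. ∎

## 4 Sharpness of the error bounds

Define the worst-case risk
$$\mathcal R(M,h)=\sup_{\mu\in\mathcal G(s,L,\rho)}\mathbb E\,\mathrm{TV}(\hat\nu_h,\mu).$$

**Theorem 4.1** (Main result: exact order of the risk)**.** *There is $h_0>0$, depending only on $d,s,L,\rho$, such that for both schemes, all $M\ge1$ and all $h=1/N\le h_0$,*
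$$\mathcal R(M,h)\asymp\min\big\{1,\ h^{\sigma/2}+(Mh^{d/2})^{-1/2}\big\}.$$

We prove the lower bound separately for the two terms. Both arguments use the quadrature rule of the scheme,
$$\mathcal I_hF=h\sum_{n<N}\big[(1-\tfrac\kappa4)F(t_n)+\tfrac\kappa4F(t_n^*)\big].$$
Let $H$ be $G$ or $\hat G$. Build the drift (2.5) from $\nabla H$ along a Brownian motion $W$, and let $V^H$ be its stochastic integral. For bounded $\varphi$, the Itô integrand of $\varphi(W_1)$ is the martingale $\nabla Q_{1-t}\varphi(W_t)$. Itô's isometry therefore gives
$$\mathbb E[\varphi(W_1)V_1^H]=\mathcal I_hF, \tag{4.1}$$
where
$$F(t)=\mathbb E[\nabla Q_{1-t}\varphi(W_t)\cdot\nabla H(t,W_t)]=\frac{\mathrm d}{\mathrm dt}\mathbb E[Q_{1-t}\varphi(W_t)H(t,W_t)].$$

### 4.1 The statistical error

In this subsection $\mu=\gamma$. Let $\mathcal M_t(y,\eta)$ be the Mehler kernel, that is, the density of $\mathcal N(t\eta,(1-t^2)I_d)$ with respect to $\gamma$ at $y$. Set $\mathcal K_h=\mathcal I_h[\partial_t\mathcal M_t]$.

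**Proposition 4.2.** *If $\mu=\gamma$ and $v\le2^{-9}$, then*
$$\mathbb E\int\Big|\frac{\mathrm d\hat\nu_h}{\mathrm d\gamma}(y)-1-\frac1M\sum_{i=1}^M\mathcal K_h(y,\eta_i)\Big|\,\gamma(\mathrm dy)\le Cv^{10/9}.$$

By Mehler's formula, the sampler is thus to first order a Hermite series estimator. Its multiplier in degree $k\ge1$ is $\mathcal I_h[kt^{k-1}]$, the scheme's approximation of $\int_0^1kt^{k-1}\mathrm dt=1$.

*Proof.* Here $G=1$ and $\mathbb Q$ is Wiener measure. Let $V=\int\hat b\cdot\mathrm dW$, $V^0=V^{\hat G}$ and $\varepsilon=v^{1/9}$. Let $S$ be the first node at which $|\Xi-1|>\varepsilon$ or the partial sum of $Z_0$ exceeds one. Put $S=1$ if there is none.

Lemma 3.4 gives $\mathbb P(S<1)\le C(v/\varepsilon)^{5/4}=Cv^{10/9}$. At nodes before $S$ we have $|\hat f-\nabla\hat G|\le2\varepsilon|\nabla\hat G|$. By BDG and Lemma 3.4,
$$\mathbb E|V_S-V_S^0|\le C\varepsilon v,\qquad\mathbb E\langle V\rangle_S\le C\,\mathbb E\min\{1,Z_0\}\le Cv^{5/4},\qquad\|V_1^0\|_{5/4}\le Cv.$$
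The variable $e^{V_1-\langle V\rangle_1/2}-1-V_1^0$ has mean zero, and its negative part is at most
$$|V_S-V_S^0|+\langle V\rangle_S+(1+|V_1^0|)\mathbf 1_{\{S<1\}}.$$
Its $L^1$ norm is therefore $O(v^{10/9})$. Now condition on the data and on $W_1=y$. Since
$$\mathbb E[Q_{1-t}\varphi(W_t)\Psi(t,W_t,\eta)]=\mathbb E\varphi(t\eta+\sqrt{1-t^2}\,\xi),$$
formula (4.1) identifies the conditional mean of $V_1^0$ as $M^{-1}\sum_i\mathcal K_h(y,\eta_i)$. ∎

**Lemma 4.3.** *If $\mu=\gamma$ and $h$ is small, then $\mathbb E\,\mathrm{TV}(\hat\nu_h,\gamma)\ge c\min\{1,v\}$ for every $M$.*

*Proof.* **Small $v$.** A direct computation gives
$$\partial_t\ln\mathcal M_t=\frac{d\,t}{1-t^2}-\frac{t|y-\eta|^2}{(1-t^2)^2}+\frac{y\cdot\eta}{(1+t)^2}.$$
Suppose $1\le|y|\le2$ and $|y-\eta|^2\le h/8$. Then this expression is at least $t/(2(1-t^2))$ at every node. Keeping only the node $1-h$ gives $\mathcal K_h(y,\eta)\ge ch^{-d/2}$.

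The variables $\mathcal K_h(y,\eta_i)$ are independent and centered. The number $n_y$ of observations within $\sqrt{h/8}$ of $y$ is binomial, with mean at least $cv^{-2}$. For small $v$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\Big|\frac1M\sum_i\mathcal K_h(y,\eta_i)\Big|\ge\frac c{Mh^{d/2}}\,\mathbb E\sqrt{n_y}\ge cv.$$
Integrating in $y$ and using Proposition 4.2 proves the claim for $v\le v_0$, where $v_0$ is a small constant.

**The case $v>v_0$.** We show that observations in the tails are memorized. Let $X$ now be the exact diffusion of the empirical measure. Then $X_1$ is an observation. After averaging over the data, $X$ is a standard Brownian motion. By (2.2) and Jensen's inequality,
$$\mathbb E\big[\tau|\hat f(t,X_t)|^2+\tau^2|D\hat f(t,X_t)|^2\mid X_r\big]\le C,\qquad r\le t.$$

Let $U$ be as in (2.6), for the empirical measure. Put $X'=X_T+\frac h4\hat b_T$, and choose a grid point $r$ with $1-r\asymp\sqrt h$. The last display and (2.7) give
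$$\mathbb E\langle U\rangle_r\le C\sqrt h,\qquad\mathbb E[\langle U\rangle_T-\langle U\rangle_r\mid X_r]\le C,\qquad\mathbb E[|X'-X_1|^2\mid X_r]\le Ch.$$
Fix $R\ge2$, and put $\pi_R=\gamma(|y|>R)$. Apply Markov's inequality conditionally on $X_r$, and use that $X_r\to X_1$ as $h\to0$. This gives a constant $C_0$, independent of $R$, such that the event
$$|X_1|>R,\qquad|X'-X_1|\le C_0\sqrt h,\qquad U_T-\tfrac12\langle U\rangle_T\ge-C_0$$
has probability at least $\pi_R/2$ whenever $h\le h_0(R)$.

By (2.6), under the scheme, $X'$ lies within $C_0\sqrt h$ of an observation of norm greater than $R$ with probability at least $e^{-C_0}\pi_R/2$. The output is $X'$ plus an independent $\mathcal N(0,\frac h4I_d)$ vector. Let $\mathcal U$ be the $(C_0+1)\sqrt h$-neighborhood of these observations. Then
$$\mathbb E\hat\nu_h(\mathcal U)\ge c\pi_R,\qquad\mathbb E\gamma(\mathcal U)\le CM\pi_Rh^{d/2}e^{-(R-1)^2/2},$$
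with $c,C$ independent of $R$. Since $Mh^{d/2}<v_0^{-2}$, a large fixed $R$ makes the difference at least $c\pi_R/2$. ∎

### 4.2 The discretization error

**Lemma 4.4.** *For each small $h$ there is $\mu\in\mathcal G(s,L,\rho)$ such that*
$$\mathrm{TV}(\nu_h,\mu)\ge ch^{\sigma/2},\qquad\mathbb E\,\mathrm{TV}(\hat\nu_h,\nu_h)\le Cv.$$

*Proof.* We use the targets $g=1+a\sin(\omega x_1)$ with $|a|\le1/2$, and $g=(1-\cos x_1)/(1-e^{-1/2})$. For the last one, $G\ge c(\tau+\sin^2x_1)$. All of them therefore satisfy
$$|R_j(t,x)|\le C\tau^{-j/2},\qquad j\le3. \tag{4.2}$$

We first prove the second inequality. Let $\sqrt h\,O_k$ be the oscillation of $B$ on $J_k$. By (4.2),
$$\langle U\rangle_T\le C\sum_k\min\{k^{-1},\,k^{-2}(1+O_k^2)\}.$$
The $O_k$ are independent and uniformly sub-Gaussian. Use the first entry of the minimum for finitely many $k$ and the second for the rest. This bounds each exponential moment of $\langle U\rangle_T$ uniformly in $h$. The density (2.6) is thus bounded in $L^5(\mathbb P)$. Hölder's inequality, (3.6) and Lemma 3.4 give the claim.

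For the sine targets take $\varphi=\sin(\omega x_1)$, and write $E(a)=\nu_h(\varphi)-\mu(\varphi)$. We have $\int_0^1|b|^2\le Ca^2$ and $|f-\nabla G|\le2|a||\nabla G|$. Expanding the density of $\mathbb Q$ and using (4.1) gives
$$E(a)=a\Big(\mathcal I_hF_\omega-\int_0^1F_\omega\Big)+O(a^2),\qquad F_\omega(t)=\omega^2e^{-\omega^2}\cosh(\omega^2t). \tag{4.3}$$

**(i) The bound $ch^{s/2}$.** Take $\omega=h^{-1/2}$ and $a=h^{s/2}$. For small $h$ this target belongs to the class. As $h\to0$,
$$\int_0^1F_\omega\to\frac12,\qquad\mathcal I_hF_\omega\to\frac{1-\kappa/4+\kappa e^{3/4}/4}{2(e-1)}.$$
The second limit is $0.507\ldots$ for SRK and $0.290\ldots$ for Euler. Hence $|E(a)|\ge ch^{s/2}$.

**(ii) The bound $ch^p$.** Take $\omega=1$. By (4.3) and Taylor expansion of the quadrature error,
$$E'(0)=\begin{cases}\frac{h^2}{48}(F_1'(1)-F_1'(0))+O(h^3)&\text{for SRK},\\-\frac h2(F_1(1)-F_1(0))+O(h^2)&\text{for Euler}.\end{cases}$$
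So $|E'(0)|\ge ch^p$. Following [20], write
$$E(a)=\sum_{n<N}\mathbb E\big[(K_{t_n,h}-P_{t_n,h})\phi_{n+1}(Y_{t_n})\big],\qquad\phi_n=\frac{Q_{1-t_n}(g\varphi)}{G(t_n,\cdot)}.$$
Here $f$ and $\phi$ are smooth in $(a,t,x)$ up to time one, with bounded derivatives. By the expansion in Lemma 3.1, each local error is $h^{p+1}$ times a function whose first two derivatives in $(a,x)$ are bounded. Gronwall's inequality bounds $\partial_aY$ and $\partial_a^2Y$. Hence $|E''|\le Ch^p$. Since $E(0)=0$, a small fixed $a$ gives a target in the class with $|E(a)|\ge ch^p$.

**(iii) The bound $ch^{3/2}$ for SRK when $\rho=0$.** Take $g\propto1-\cos x_1$. Stop the sum (3.3) at $t=1-kh\ge3/4$, and apply its estimates with $s=3$. This gives
$$\mathrm{TV}(\mathrm{Law}(Y_t),q_t)\le Ch^{3/2},$$
with $C$ independent of $k$. On the other hand, $G(t,\cdot)\ge ckh$ implies $q_t(|x_1|\le\sqrt h)\ge ckh^{3/2}$. For a large fixed $k$, the scheme therefore lies in this slab at time $t$ with probability at least $h^{3/2}$.

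By (4.2), $|b|\le Ch^{-1/2}$. With conditional probability at least $c$, the first coordinate is then still $O(\sqrt h)$ at time $T$. The last Gaussian increment gives, for $0<\varepsilon\le1$,
$$\nu_h(|x_1|\le\varepsilon\sqrt h)\ge c\varepsilon h^{3/2},\qquad\text{whereas}\qquad\mu(|x_1|\le\varepsilon\sqrt h)\le C\varepsilon^3h^{3/2}.$$
Choose $\varepsilon$ small.

In every case of the definition of $\sigma$, one of (i)–(iii) gives $ch^{\sigma/2}$. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 3.5 together with $\mathrm{TV}\le1$. Lemma 4.3 gives $\mathcal R\ge c\min\{1,v\}$, which suffices if $v\ge1$. If $v<1$, Lemma 4.4 also gives $ch^{\sigma/2}\le\mathcal R+Cv\le C'\mathcal R$. ∎

The minimax total variation risk over $\mathcal G(s,L,\rho)$ has the classical order $M^{-s/(2s+d)}$, by the standard arguments in [4]. Assouad's lemma, applied to $\gamma$ plus disjoint mean-zero bumps in a cube, gives the lower bound. A kernel estimator of order $\lceil s\rceil$ attains it, because the densities and their derivatives have a Gaussian envelope. Balancing the two terms in Theorem 4.1 therefore gives the following.

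**Proposition 4.5.** *For both schemes,*
$$\inf_{h\le h_0}\mathcal R(M,h)\asymp M^{-\sigma/(2\sigma+d)},$$
*and this order is attained with $N\asymp M^{2/(2\sigma+d)}$ steps. The SRK sampler is minimax rate optimal if and only if $s\le4$ when $\rho>0$, and if and only if $s\le3$ when $\rho=0$. The Euler sampler is not minimax rate optimal for any $s>2$.*

For $s=4$ and $\rho>0$, accuracy $\epsilon$ requires of order $\epsilon^{-2-d/4}$ observations and $\epsilon^{-1/2}$ steps with the SRK sampler. The Euler sampler requires of order $\epsilon^{-2-d/2}$ observations and $\epsilon^{-1}$ steps. Table 1 compares these rates with earlier ones.

**Table 1.** Rates for samplers based on empirical or kernel drifts. The function classes and metrics differ between rows. In [15], $d$ is the intrinsic dimension.

| | Drift or score | Smoothness | Lower bound needed | Expected or high-probability error |
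|---|---|---|---|---|
| [19] | regularized empirical | $2$ | No | $\mathcal W_2^2=\tilde O(M^{-1/(d+4)})$ |
| [15] | empirical, with inertia step | $2$ | Yes | $\mathcal W_1=\tilde O(M^{-2/(d+4)})$ |
| [23] | truncated kernel | $s\le2$ | No | $\mathrm{TV}=\tilde O(M^{-s/(2s+d)})$ |
| This work | empirical, SRK | $2<s\le3$ | No | $\mathrm{TV}\asymp M^{-s/(2s+d)}$ |
| This work | empirical, SRK | $2<s\le4$ | Yes | $\mathrm{TV}\asymp M^{-s/(2s+d)}$ |

## 5 Conclusion and future work

We have determined the worst-case total variation risk of the data-driven Euler and SRK Schrödinger–Föllmer samplers, up to constants, for every sample size and every small step size. Acceleration reduces the required number of observations as well as the number of steps. The gain stops at smoothness four because of the weak order of the scheme. If the density has zeros it stops at three, because the last Gaussian increment fills them in.

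The constants depend on $d$, so the results do not give quantitative guarantees at the dimension of image data. The optimal step size depends on $s$, and the lower bounds concern uniform grids. It remains open whether steps chosen from the data along each path can adapt to unknown smoothness and reduce the error near zeros.

## Appendix A. Proof of Lemma 2.2

Put $\zeta=(X_t-\eta)/\sqrt\delta$. Then $|\zeta|\le2|\eta|+2|\xi'|$ for a standard Gaussian $\xi'$ independent of $\eta$.

In case (B), take $\theta=\delta^{s/2}$ and $\Theta_t=1+|\eta|+|\zeta|$. All claims follow from $G\ge\rho$, the Lipschitz continuity of $g$, and the heat estimate $|\nabla^jG|\le C\tau^{-(j-s)_+/2}$.

We now assume (A). The argument uses an inequality of Glaeser type [8] and a decomposition by scales in the manner of [6].

**Step 1: the mass near zeros.** We show that, for all $\lambda>0$ and $m\ge0$,
$$\int_{\{g\le\lambda^2|\nabla^2g|\}}\lambda^2|\nabla^2g|\,(1+|x|)^m\,\gamma(\mathrm dx)\le C\lambda^s. \tag{A.1}$$
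There is a finite set of unit vectors $e$ such that $|A|\le C_1\max_e|e^\top Ae|$ for every symmetric matrix $A$. Split the domain according to the maximizing $e$, apply Fubini's theorem, and sum over unit cubes. It then suffices to prove
$$\int_{J\cap\{\phi\le C_1\lambda^2|\phi''|\}}|\phi''|\le C\lambda^{s-2}, \tag{A.2}$$
where $\phi$ is the restriction of $g$ to a line and $J$ is an interval of length at most $\sqrt d$.

For each dyadic number $\alpha\le L$, partition the line into intervals of length $l_\alpha=(\alpha/2L)^{1/(s-2)}$. Keep those that meet $J\cap\{\alpha\le|\phi''|<2\alpha\}$. On a retained interval, $\phi''$ has constant sign and $\alpha/2\le|\phi''|\le5\alpha/2$. By strong convexity or concavity, the part of it where $0\le\phi\le2C_1\lambda^2\alpha$ has length at most $C\lambda$.

The points of this interval with $\alpha\le|\phi''|<2\alpha$ therefore contribute to (A.2) at most
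$$C\alpha\min\{\lambda,l_\alpha\}\le C\lambda^{s-2}l_\alpha.$$
Here we used $s\le3$. All retained intervals lie within distance one of $J$, and almost every point belongs to at most three of them. Summing proves (A.2).

**Step 2: moments.** In the rest of the proof, $g$ and its derivatives are evaluated at $\eta$ unless an argument is shown. Define
$$\theta=\min\Big\{1,\Big(\frac{\delta|\nabla^2g|}g\Big)^2+\frac{\delta^{s/2}}g\Big\},\qquad\Lambda=\ln_+\frac{\delta^{s/2}}{G(t,X_t)},\qquad\Lambda'=\ln_+\frac{\delta|\nabla^2g|+\delta^{s/2}}g,$$
and set $\Theta_t=1+|\eta|+|\zeta|+\Lambda+\Lambda'$. Applying (A.1) with $\lambda^2=2^i\delta$ gives
$$\mathbb E[\theta(1+|\eta|)^m]\le C\delta^{s/2}+C\sum_{i\ge0}4^{-i}(2^i\delta)^{s/2}\le C\delta^{s/2}.$$
The variables $X_t$ and $\eta$ have densities $G\gamma_t$ and $g\gamma$. The inequality $x\ln_+^m(a/x)\le Ca\mathbf 1_{\{x\le a\}}$ therefore gives $\mathbb E\Lambda^m\le C\delta^{s/2}$. Combined with (A.1) for $\lambda^2=2\delta$, it gives the same bound for $\Lambda'$. Since $\theta\le1$ and $\xi'$ is independent of $\eta$, both moment claims follow.

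**Step 3: pointwise bounds.** Taylor's formula in the direction $-\nabla g$, together with nonnegativity, gives
$$\lambda\sqrt\delta\,|\nabla g|\le g+\lambda^2\delta|\nabla^2g|+C\lambda^s\delta^{s/2},\qquad\lambda>0. \tag{A.3}$$
Let $F(\xi)=g(X_t+\sqrt\tau\,\xi)$, with norms taken in $\xi$ alone, so that $\|F\|_1=G(t,X_t)$. Expanding at $\eta$ shows that $F$ differs from a quadratic polynomial in $\xi$ by at most $C\delta^{s/2}(|\zeta|+|\xi|)^s$. By (A.3) with $\lambda=1$,
$$G(t,X_t)\le C(1+|\zeta|)^3e^{\Lambda'}g.$$
All norms on quadratic polynomials are equivalent, and $g$ is the value of this polynomial at a point of norm at most $2|\zeta|$. Hence
$$g+\|F\|_2\le C(1+|\zeta|)^5e^{\Lambda}G(t,X_t).$$
These two inequalities prove the logarithmic bound. With (2.3), the second also gives $\delta^{j/2}|R_j|\le C\Theta_t^{j/2}$. This proves the bound on $R_j$ whenever $\theta^{1/4}(1+|\zeta|)^3\ge c_0$, for any fixed $c_0\in(0,1)$.

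In the remaining case $\theta<1$, so $\delta|\nabla^2g|\le\theta^{1/2}g$ and $\delta^{s/2}\le\theta g$. Taking $\lambda=\theta^{-1/4}$ in (A.3) gives $\sqrt\delta\,|\nabla g|\le C\theta^{1/4}g$. If $c_0$ is small, it follows that $G(t,X_t)\ge g/2$.

Finally, $\mathrm{He}_j$ is orthogonal to polynomials of degree less than $j$. Thus $|\mathbb E_\xi[\mathrm{He}_j(\xi)F(\xi)]|$ is at most $Cg(1+|\zeta|)^3$ times $\theta^{1/4}$ for $j=1$, times $\theta^{1/2}$ for $j=2$, and times $\theta$ for $j\ge3$. Dividing by $G(t,X_t)$ completes the proof. ∎
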